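# FedTPP – Tracked Proximal Point Algorithms with Optimal Communication Complexity for Nonconvex Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran-Dinh, Pham, Phan, and Nguyen proved that FedDR finds an $\varepsilon$-stationary point of a nonconvex composite federated problem in $O(L\Delta/(p_{\min}\varepsilon^2))$ rounds. Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $p_{\min}$ the smallest participation probability. We improve this bound under the same assumptions. Let $\rho\le L$ be a weak convexity modulus of the local losses, where $\rho=L$ is always valid. With $b$ of $n$ users per round, our algorithm **FedTPP** needs $O((1+\sqrt n/b)\sqrt{\rho L}\,\Delta/\varepsilon^2)$ rounds, with no logarithmic factor. For intermediate $\rho$, this is polynomially better than both the variance-reduced and the accelerated proximal point bounds. For unequal probabilities $p_1\le\dots\le p_n$ and nonpositively correlated users, we prove that the minimax number of rounds for small $\varepsilon$ is

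$$\Theta\left(\frac{\Delta}{\varepsilon^2}\left[\sqrt{\rho L}+\max_{k}\frac1{p_k}\min\Big\{\frac{L\sqrt k}{n},\sqrt{\frac{\rho L}{n}}\Big\}\right]\right).$$

The lower bound covers randomized algorithms making any fixed number of local gradient and proximal queries.

## 1 Introduction

In federated learning (FL), a server minimizes an average of $n$ local losses plus a regularizer, while only a random subset of users answers in each round. The main theorem of Tran-Dinh et al. [1, Theorem 3.1] covers smooth nonconvex losses, a convex regularizer, and any proper sampling scheme, with no bound on data heterogeneity. It gives $O(L\Delta/(p_{\min}\varepsilon^2))$ rounds. The exponent of $\varepsilon$ is optimal [2], so the question is what should replace $L/p_{\min}$.

**Challenges.** Variance reduction improves the dependence on participation, and accelerated proximal point methods replace $L$ by $\sqrt{\rho L}$. However, the latter spend a pass over all users on each proximal step, which can cancel the gain. In addition, $p_{\min}$ charges the whole system for one rare user, although that user carries only a $1/n$ share of the objective.

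**Our goal and approach.** We seek the optimal joint dependence on $\rho$, $L$, and all participation probabilities. We run a proximal point method and track the gradient from one proximal center to the next, so no further full pass is needed. The key estimate, Lemma A.1, bounds the weighted changes of the local gradients by the progress of a proximal step. Only about $n\rho/L$ of the rarest users enter this bound.

**Contribution.**

- (a) **FedTPP** works for every proper sampling scheme. An active user computes at most three gradients and uploads at most two vectors. Its bound is never worse than that of [1], up to an absolute constant (Theorem 3.1).
- (b) A lookahead variant with longer messages attains the rate displayed in the abstract (Theorem 4.1).
- (c) A matching lower bound holds (Theorem 5.1). In particular, FedTPP itself is optimal under uniform sampling for all $n$, $b$, and $\rho$.

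The table gives the coefficient of $\Delta/\varepsilon^2$ when $b$ users are sampled uniformly.

| Method | Rounds | At $b=L/\rho=\sqrt n$ |
|---|---|---|
| FedDR [1] | $Ln/b$ | $Ln^{1/2}$ |
| Recursive variance reduction [4–7] | $(1+\sqrt n/b)L$ | $L$ |
| Proximal point with an accelerated solver [9–11], up to logarithms | $n\rho/b+(1+\sqrt n/b)\sqrt{\rho L}$ | $L$ |
| **This paper, upper and lower bound** | $(1+\sqrt n/b)\sqrt{\rho L}$ | $Ln^{-1/4}$ |

The third row is stated in [9, 10] for $b=1$. The general form comes from using minibatch Katyusha [11] as the solver.

**Related work and comparison.** A recent successor of FedDR [3] makes its inexactness criterion locally testable. ProxSARAH [4] and PAGE [5] obtain the second row with periodic full gradients. For problems without a regularizer, ZeroSARAH [6] and DASHA-PP [7] avoid these, and Jiang et al. [8] also exploit similarity between users.

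Separate upper and lower curvature bounds appear in [9, 10, 12]. The closest upper bound is by Condat and Richtárik [13], who analyze single-sample PAGE for weakly convex components without a regularizer. They obtain $O((L+\sqrt{n\rho L})\Psi^0/\varepsilon^2)$ iterations, where $\Psi^0$ also contains the initial gradient. In terms of $\Delta$, their stated bound remains $O(\sqrt nL\Delta/\varepsilon^2)$.

For lower bounds, Zhou and Gu [14] prove $\Omega(\min\{\sqrt{n\rho L},L\}\Delta/\varepsilon^2)$ for linear-span methods. Peng, Tang, and Jia [15] prove $\Omega(\sqrt nL\Delta/\varepsilon^2)$ for randomized methods when $\rho=L$. Both count gradient calls with freely chosen indices, whereas we count rounds under random participation.

We borrow several techniques:

- The subproblem solver is a form of Katyusha [11] and ADIANA [16, 17].
- The tracker adapts the estimators of [6, 7].
- The later stages use recursive regularization [18, 19].
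- The lookahead uses multilevel Monte Carlo [20] and a dyadic identity in the spirit of Jones [21].
- The lower bound adapts the chain, random rotation, and radial map of Carmon et al. [22], and the flat regions and alternating links of Woodworth and Srebro [23]. Spreading each hidden direction over many components is the idea of [15].

**Content.** Section 2 gives the model. Sections 3 and 4 present the algorithms, and Section 5 the lower bound. The proofs are in the Supplementary Document.

## 2 Optimization Model and Participation Scheme

For $n\ge2$, consider

$$\min_{x\in\mathbb R^d}\Big\{F(x):=f(x)+g(x)=\frac1n\sum_{i=1}^nf_i(x)+g(x)\Big\},$$

where $g$ is proper, closed, and convex.

**Assumption 2.1 (Bounded gap).** The starting point satisfies $F(x^0)-\inf F\le\Delta<\infty$.

**Assumption 2.2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.3 (Proper sampling).** The active sets $\mathcal S_1,\mathcal S_2,\dots$ are independent copies of a random set $\mathcal S\subseteq[n]$ with $p_i:=\mathbb P(i\in\mathcal S)>0$. Users are numbered so that $p_1\le\dots\le p_n$.

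These are the assumptions of [1]. We add two parameters, neither of which restricts the problem. First, fix $\rho\in(0,L]$ such that every $f_i+\frac\rho2\|\cdot\|^2$ is convex. The choice $\rho=L$ always works. Second, with $\xi_i:=\mathbf 1\{i\in\mathcal S\}$, fix $\nu\in[1,n]$ such that for all vectors $a_i$,

$$\mathbb E\Big\|\sum_i(\xi_i-p_i)a_i\Big\|^2\le\nu\sum_ip_i(1-p_i)\|a_i\|^2.\tag{1}$$

By Cauchy–Schwarz, $\nu=n$ always works.

The sampling is *nonpositively correlated* if $\mathbb P(i,j\in\mathcal S)\le p_ip_j$ for all $i\ne j$. Examples are independent participation, uniform subsets of size $b$, and any scheme with one user per round. In this case we take $\nu=2$. Indeed, the covariance matrix $C$ of $\xi$ has nonpositive off-diagonal entries, so for $a\in\mathbb R^n$,

$$a^\top Ca\le2\sum_iC_{ii}a_i^2-|a|^\top C|a|\le2\sum_iC_{ii}a_i^2.$$

**Initialization.** The server receives $\nabla f(x^0)$ in one initial round with all users. The analysis in [1] likewise needs the server's aggregate to equal the average over all users from the start. Without such a round, collecting these gradients takes $O(p_1^{-1}\log n)$ rounds in expectation, once.

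**Stationarity.** Let $\mathcal G_\eta(x):=\eta^{-1}(x-\mathrm{prox}_{\eta g}(x-\eta\nabla f(x)))$. As in [1], $\tilde x$ is *$\varepsilon$-stationary* if $\mathbb E\|\mathcal G_\eta(\tilde x)\|^2\le\varepsilon^2$. Since $x=\mathrm{prox}_{\eta g}(x+\eta s)$ for $s\in\partial g(x)$, nonexpansiveness gives $\|\mathcal G_\eta(x)\|\le\mathrm{dist}(0,\partial F(x))$ for every $\eta>0$. We bound the latter quantity.

## 3 FedTPP Algorithm and Its Convergence Guarantee

Define

$$m:=\Big\lceil\frac{n\rho}{\nu L}\Big\rceil,\qquad\tau:=\Big(\frac1m\sum_{i=1}^mp_i^{-2}\Big)^{1/2},\qquad\chi:=\Big(1+\frac{\nu\tau^2}n\Big)^{1/2}.\tag{2}$$

Thus $\tau$ is the root mean square of the expected waiting times of the $m$ rarest users.

**Algorithm 1 (Federated Tracked Proximal Point, FedTPP).**

*Initialization.* Choose an integer $K\ge1$. Set $J:=\lfloor\log_4(L/\rho)\rfloor$, $K_0:=K$, $K_j:=64$ for $j\ge1$, and $(r^0,\bar x^0,\bar v^0):=(g,x^0,\nabla f(x^0))$.

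*For stages $j=0,\dots,J$:*

1. Set $\mu=\mu_j:=4^j\rho$, $T:=\lceil18\chi\sqrt{L/\mu}\rceil$, $(x_0,v_0):=(\bar x^j,\bar v^j)$, and $\lambda_i:=\nabla f_i(x_0)$.
2. For $k=0,\dots,K_j-1$:
   - [*Proximal step*] Compute $x_{k+1}:=\mathrm{Solve}(r^j,x_k,v_k)$.
   - [*Tracking*] Run $T$ rounds $s=0,\dots,T-1$. In round $s$, each active user sets
   $$\lambda_i\leftarrow\nabla f_i(x_k)+\frac{s+1/p_i}{T}\big(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\big)$$
   and uploads the change in $\lambda_i$.
   - [*Aggregation*] Let $v_{k+1}$ be $v_k$ plus $1/n$ times the sum of these uploads.
3. Draw $k$ uniformly from $\{0,\dots,K_j-1\}$. Set $(r^{j+1},\bar x^{j+1},\bar v^{j+1}):=(r^j+\mu\|\cdot-x_k\|^2,\ x_k,\ v_k)$.

*Output* $\tilde x:=\mathrm{prox}_{r^{J+1}/L}(\bar x^{J+1}-\bar v^{J+1}/L)$.

**Procedure $\mathrm{Solve}(r,x,v)$.** Set $\alpha:=1/T$. Set $(\theta,q):=(\alpha/3,0)$ if $m\ge2$, and $(\theta,q):=(p_1/5,p_1/2)$ if $m=1$. Start from $z_0=u_0=w_0:=x$, $\gamma_i:=\nabla f_i(x)$, and $\bar\gamma:=v$. For $t=0,\dots,8T-1$, run one round with a fresh active set $\mathcal S$:

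1. $y_t:=\alpha z_t+\theta w_t+(1-\alpha-\theta)u_t$.
2. $G_t:=\bar\gamma+\frac1n\sum_{i\in\mathcal S}p_i^{-1}(\nabla f_i(y_t)-\gamma_i)+2\mu(y_t-x)$.
3. $z_{t+1}:=\mathrm{prox}_{(\alpha/\mu)r}(z_t-\frac\alpha\mu G_t)$ and $u_{t+1}:=y_t+\alpha(z_{t+1}-z_t)$.
4. Active users set $\gamma_i\leftarrow\nabla f_i(w_t)$. The server adds $1/n$ times the sum of the changes to $\bar\gamma$.
5. Independently, set $w_{t+1}:=u_{t+1}$ with probability $q$, and $w_{t+1}:=w_t$ otherwise.

Return the average of $u_1,\dots,u_{8T}$.

A user computes the initial value of $\lambda_i$ or $\gamma_i$ only when it first needs it, so inactive users do nothing. Each $r^j$ is $g$ plus an isotropic quadratic, so its proximal operator costs one proximal evaluation of $g$. Stage $0$ performs the descent. The later stages turn a small proximal gap into a small subgradient.

### 3.1 Convergence of Algorithm 1

**Theorem 3.1.** *Under Assumptions 2.1–2.3, Algorithm 1 uses at most $171(K+64)\chi\sqrt{L/\rho}$ rounds after initialization, and*

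$$\mathbb E\,\mathrm{dist}(0,\partial F(\tilde x))^2\le\frac{3000\,\rho\Delta}{K}.$$

*Hence, for $\varepsilon^2\le\rho\Delta$ and $K=\lceil3000\rho\Delta/\varepsilon^2\rceil$, it finds an $\varepsilon$-stationary point in $O(\chi\sqrt{\rho L}\,\Delta/\varepsilon^2)$ rounds.*

**Remark 3.1 (Comparison).** We always have $\chi\sqrt{\rho L}\le\sqrt2L/p_1$, so Theorem 3.1 contains the rate of [1]. If $\rho\Delta<\varepsilon^2\le L\Delta$, one applies it with the larger modulus $\varepsilon^2/\Delta$. The numerical constants are not optimized. The method uses exact local gradients and needs to know $L$, $\rho$, $\nu$, and the $p_i$.

Substituting $\nu=2$ and $\tau=n/b$ gives the following special case.

**Corollary 3.1.** *If $b$ users are sampled uniformly in each round and $\varepsilon^2\le\rho\Delta$, then FedTPP needs $O((1+\sqrt n/b)\sqrt{\rho L}\,\Delta/\varepsilon^2)$ rounds.*

## 4 Lookahead FedTPP and Its Convergence Guarantee

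**Motivation.** In this section the sampling is nonpositively correlated and $\nu=2$. Define

$$\tau_\star:=\max_{k\le m}\frac{\sqrt{k/m}}{p_k},\qquad\Lambda_k:=\frac1{p_k}\min\Big\{\frac{L\sqrt k}n,\sqrt{\frac{\rho L}n}\Big\},\qquad\Lambda:=\sqrt{\rho L}+\max_{k\in[n]}\Lambda_k.$$

Since $m\ge n\rho/(2L)$ and $p_i^{-1}\le\tau_\star\sqrt{m/i}$ for $i\le m$,

$$\tau_\star\sqrt{\rho L/n}\le\sqrt2\max_k\Lambda_k,\qquad\tau\le\tau_\star\min\big\{\sqrt{1+\ln m},\ p_m/p_1\big\}.\tag{3}$$

So Algorithm 1 attains $\Lambda\Delta/\varepsilon^2$ up to a factor $O(\sqrt{1+\ln m})$. We remove this factor by letting rare users report gradients at predicted future centers.

### 4.1 Derivation of the lookahead variant

If $m=1$, then $\tau=\tau_\star$ and we keep Algorithm 1. Otherwise, use $\tau:=5\tau_\star$ in the definition of $\chi$, and change the tracking step for the users $i\le m$ as follows.

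Within a stage, put $x_k:=x_0$ for $k<0$. Let $s_{-1}:=-1$, $s_0:=0$, and $s_l:=2^{l-1}$ for $l\ge1$. Define the predictions

$$y_k^l:=2x_{k-s_l}-x_{k-2s_l}\qquad(l\ge0).$$

Then $y_k^0=x_k$, and $y_k^l=x_0$ once $s_l\ge k$.

Call the $T$ tracking rounds following the computation of $x_h$ *block $h$*. For $l\ge0$ with $s_l<k$, *window $(k,l)$* consists of the blocks $h$ with $k-s_l\le h<k-s_{l-1}$. It has $N_l:=(s_l-s_{l-1})T\ge2^{l-2}T$ rounds. Both $y_k^l$ and $y_k^{l+1}$ are known when it opens.

A user $i\le m$ who is active in this window uploads $\nabla f_i(y_k^l)-\nabla f_i(y_k^{l+1})$. Let $\xi_i^{k,l}$ indicate this event, which has probability $q_{i,l}:=1-(1-p_i)^{N_l}$. After block $k$, the server sets

$$v_k:=v_0+\frac1n\sum_{i\le m}\ \sum_{l\ge0:\,s_l<k}\frac{\xi_i^{k,l}}{q_{i,l}}\big(\nabla f_i(y_k^l)-\nabla f_i(y_k^{l+1})\big)+\frac1n\sum_{i>m}\big(\lambda_i-\nabla f_i(x_0)\big).\tag{4}$$

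A message in stage $j$ can now contain up to $K_j$ vectors.

### 4.2 Convergence analysis

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold with nonpositively correlated sampling, and let $\varepsilon^2\le\rho\Delta$. Lookahead FedTPP achieves $\mathbb E\,\mathrm{dist}(0,\partial F(\tilde x))^2\le\varepsilon^2$ in $O(\Lambda\Delta/\varepsilon^2)$ rounds.*

## 5 A Matching Lower Bound

We consider the following class of algorithms. All users are active in round $0$, so $\mathcal S_0:=[n]$. The users in $\mathcal S_t$ are active in round $t=1,\dots,\mathcal T$. An active user knows the whole schedule, all random seeds, and all users' queries and answers from earlier rounds. It makes up to $M$ adaptive queries to its own oracle,

$$(x,\eta)\mapsto\big(f_i(x),\nabla f_i(x),\mathrm{prox}_{\eta f_i}(x)\big),\qquad x\in\mathbb R^d,\quad0<\eta<1/\rho.$$

Queries and the final output are arbitrary measurable functions of the available information. This class contains FedDR and both of our methods.

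**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\rho\le L$, let the sampling satisfy Assumption 2.3, and suppose that*

$$\varepsilon^2\le c\Delta\min\{\rho,L/n\},\qquad\mathcal T\le c\Lambda\Delta/\varepsilon^2.$$

*For every $M$ there is a dimension $d$ in which each such algorithm has $\mathbb E\|\nabla f(\tilde x)\|^2>\varepsilon^2$ on some instance with $g=0$, $x^0=0$, gap at most $\Delta$, and $L$-smooth, $\rho$-weakly convex losses.*

**Corollary 5.1.** *For nonpositively correlated sampling and $\varepsilon$ in this range, the minimax number of rounds is $\Theta(\Lambda\Delta/\varepsilon^2)$, with absolute constants. By (3), Algorithm 1 already attains it whenever $p_m=O(p_1)$.*

Theorems 3.1 and 5.1 also hold under positive correlations, but we do not claim that they match there.

## References

1. Q. Tran-Dinh, N. H. Pham, D. T. Phan, L. M. Nguyen. FedDR – Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. arXiv:2103.03452.
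2. X. Zhang, M. Hong, S. Dhople, W. Yin, Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418.
3. S. Dai, J. Pan, M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448.
4. N. H. Pham, L. M. Nguyen, D. T. Phan, Q. Tran-Dinh. ProxSARAH. JMLR, 2020.
5. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE. ICML, 2021.
6. Z. Li, S. Hanzely, P. Richtárik. ZeroSARAH. arXiv:2103.01447.
7. A. Tyurin, P. Richtárik. A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. arXiv:2205.15580.
8. X. Jiang, A. Rodomanov, S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.
9. G. Lan, Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. SIAM J. Optim., 2019.
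10. Z. Chen, Y. Xu, H. Hu, T. Yang. Katalyst. ICML, 2019.
11. Z. Allen-Zhu. Katyusha. JMLR, 2018.
12. Z. Allen-Zhu. Natasha. ICML, 2017.
13. L. Condat, P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737.
14. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
15. Y. Peng, Z. Tang, W. Jia. Dense weak hiding. arXiv:2609.00045.
16. Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364.
17. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.
18. Z. Allen-Zhu. How to make the gradients small stochastically. arXiv:1801.02982.
19. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
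20. M. B. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
21. P. W. Jones. Rectifiable sets and the traveling salesman problem. Invent. Math., 1990.
22. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. Math. Program., 2020 and 2021.
23. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

# Supplementary Document

## A The Analysis of Algorithm 1: FedTPP

All iterates take finitely many values, so all expectations are finite. In Sections A.1 and A.2 we fix a stage and condition on its input. Thus $\mu\in[\rho,L]$ is fixed.

### A.1 Preparatory lemmas

Let $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle+\mu\|x-y\|^2$.

**Lemma A.1.** *We have $D(x,y)\ge\frac\mu2\|x-y\|^2$. Moreover, for weights $c_1\ge\dots\ge c_n\ge0$ and $\bar c:=\frac1m\sum_{i\le m}c_i$,*

$$\frac1n\sum_ic_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le6L\bar c\,D(x,y).$$

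*Proof.* Let $D_i\ge0$ be the Bregman divergence at $(x,y)$ of the convex, $2L$-smooth function $f_i+\frac\mu2\|\cdot\|^2$. Then $D=\frac1n\sum_iD_i+\frac\mu2\|x-y\|^2$, which gives the first claim.

Put $a_i:=\|\nabla f_i(x)-\nabla f_i(y)\|^2$. The standard gradient inequality for smooth convex functions and Cauchy–Schwarz give

$$a_i\le\big(\sqrt{4LD_i}+\mu\|x-y\|\big)^2\le(4L+2\mu)\big(D_i+\tfrac\mu2\|x-y\|^2\big).$$

Hence $\sum_ia_i\le B:=6nLD$.

We also have $a_i\le B/m$. This is immediate if $m=1$. If $m\ge2$, then $m\le2n\mu/L$, so $a_i\le L^2\|x-y\|^2\le2L^2D/\mu\le B/m$. Therefore

$$\sum_ic_ia_i\le c_mB+\sum_{i\le m}(c_i-c_m)\frac Bm=\bar cB.\qquad\square$$

The next lemma uses only the property

$$\tau\ge\frac1m\sum_{i\le m}p_i^{-1},\tag{5}$$

which follows from (2) by Cauchy–Schwarz.

**Lemma A.2.** *Let $r$ be proper, closed, and convex, and let $x\in\mathrm{dom}\,r$. Put*

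$$h:=f+\langle v-\nabla f(x),\cdot\rangle+\mu\|\cdot-x\|^2,\qquad\Phi:=h+r,\qquad\phi:=\Phi-\min\Phi.$$

*Then $x^+=\mathrm{Solve}(r,x,v)$ satisfies $\mathbb E\phi(x^+)\le\phi(x)/2$.*

*Proof.* The function $h$ is $\mu$-strongly convex and $3L$-smooth, with Bregman divergence $D$. The minimizer $x^*$ of $\Phi$ satisfies $-\nabla h(x^*)\in\partial r(x^*)$, so

$$\phi(z)\ge D(z,x^*)\ge\tfrac\mu2\|z-x^*\|^2\quad\text{for all }z.\tag{6}$$

With $\kappa:=L/\mu$ and $\omega:=\nu\tau/n$, the choice of $T$ gives

$$(1+\omega\tau)\kappa\alpha^2\le1/324.\tag{7}$$

The procedure preserves $\bar\gamma-\frac1n\sum_i\gamma_i=v-\nabla f(x)$, so $G_t$ is conditionally unbiased for $\nabla h(y_t)$. Write $\gamma_i^t$ for the value of $\gamma_i$ at the start of round $t$. By (1),

$$V_t:=\mathbb E\|G_t-\nabla h(y_t)\|^2\le\frac\nu{n^2}\sum_ip_i^{-1}\mathbb E\|\nabla f_i(y_t)-\gamma_i^t\|^2.\tag{8}$$

Let $\ell$ be the linearization of $h$ at $y_t$. Since $u_{t+1}=\alpha z_{t+1}+\theta w_t+(1-\alpha-\theta)u_t$ is a convex combination,

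$$\Phi(u_{t+1})\le\alpha(\ell+r)(z_{t+1})+\theta\big(\Phi(w_t)-D(w_t,y_t)\big)+(1-\alpha-\theta)\Phi(u_t)+\tfrac{3L\alpha^2}2\|z_{t+1}-z_t\|^2.$$

The optimality condition for $z_{t+1}$ and $\ell\le h$ give

$$\begin{aligned}\alpha(\ell+r)(z_{t+1})\le{}&\alpha\Phi(x^*)+\alpha\langle\nabla h(y_t)-G_t,z_{t+1}-x^*\rangle\\&+\tfrac\mu2\big(\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2-\|z_{t+1}-z_t\|^2\big).\end{aligned}$$

In the inner product, replace $x^*$ by $\mathrm{prox}_{(\alpha/\mu)r}(z_t-\frac\alpha\mu\nabla h(y_t))$. This leaves its expectation unchanged, and nonexpansiveness then bounds that expectation by $\alpha V_t/\mu$.

Put $\bar D_t:=\mathbb ED(w_t,y_t)$, $Z_t:=\mathbb E\|z_{t+1}-z_t\|^2$, and $N:=8T$. Summing over $t$ and using (6) and $3L\alpha^2\le\mu/2$, we obtain

$$(\alpha+\theta)\sum_{t=1}^N\mathbb E\phi(u_t)\le2\phi(x)+\theta\sum_{t<N}\mathbb E\phi(w_t)+\sum_{t<N}\Big(\frac{\alpha^2}\mu V_t-\theta\bar D_t-\frac\mu4Z_t\Big).\tag{9}$$

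**Case 1: $m\ge2$.** Here $\nu\kappa\le n$, $w_t=x$, and $\gamma_i^t=\nabla f_i(x)$. By (5), (8), and Lemma A.1, $V_t\le6L\omega\bar D_t$. By (7),

$$\omega\kappa\alpha\le\tfrac1{18}\sqrt{\omega\kappa/\tau}=\tfrac1{18}\sqrt{\nu\kappa/n}\le\tfrac1{18}.$$

Thus $\alpha^2V_t/\mu\le\theta\bar D_t$, and the last sum in (9) is nonpositive. Convexity gives

$$\mathbb E\phi(x^+)\le\Big(\frac2{\alpha N}+\frac\theta{\alpha+\theta}\Big)\phi(x)=\frac{\phi(x)}2.$$

**Case 2: $m=1$.** Now $p_i^{-1}\le\tau$ for all $i$. Define

$$\sigma_t:=\frac1n\sum_i\mathbb E\|\gamma_i^t-\nabla f_i(w_t)\|^2,\qquad B_t:=\frac1n\sum_i\mathbb E\|\nabla f_i(u_{t+1})-\nabla f_i(w_t)\|^2.$$

Lemma A.1 with unit weights gives $V_t\le2\omega(6L\bar D_t+\sigma_t)$ and $B_t\le12L\bar D_t+2L^2\alpha^2Z_t$. Steps 4 and 5 give

$$\sigma_{t+1}\le(1+q)(1-p_1)\sigma_t+2qB_t\le(1-q)\sigma_t+2qB_t.$$

Since $\sigma_0=0$, we get $\sum_{t<N}\sigma_t\le2\sum_{t<N}B_t$, and hence

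$$\sum_{t<N}V_t\le\sum_{t<N}\big(60\omega L\bar D_t+8\omega L^2\alpha^2Z_t\big).$$

By (7), $60\omega\kappa\alpha^2\le60p_1/324\le\theta$ and $8\omega\kappa^2\alpha^4\le1/4$. So the last sum in (9) is again nonpositive.

Summing $\mathbb E\phi(w_{t+1})=(1-q)\mathbb E\phi(w_t)+q\mathbb E\phi(u_{t+1})$ gives

$$\sum_{t<N}\mathbb E\phi(w_t)\le\frac{\phi(x)}q+\sum_{t=1}^N\mathbb E\phi(u_t).$$

Substituting into (9) yields $\mathbb E\phi(x^+)\le\frac{2+\theta/q}{\alpha N}\phi(x)\le\phi(x)/2$. $\square$

We now bound the tracking error. Put $H_i^k:=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$. Number the tracking rounds of the stage by $t=kT+s$ with $0\le s<T$. Let $\lambda_i^t$ be the value of $\lambda_i$ before round $t$, and set

$$\epsilon_i^t:=\lambda_i^t-\nabla f_i(x_k)-\tfrac sTH_i^k.$$

Sums over $k$ run from $0$ to $K_j-1$ unless stated otherwise.

**Lemma A.3.** *For every $I\subseteq[n]$,*

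$$\sum_k\mathbb E\Big\|\frac1n\sum_{i\in I}\epsilon_i^{kT}\Big\|^2\le\frac{6\nu}{n^2T^2}\sum_k\sum_{i\in I}\frac{\mathbb E\|H_i^k\|^2}{p_i^2}.$$

*Proof.* The vector $d_i^t:=H_i^k/T$ is determined before round $t$. We have $\epsilon_i^{t+1}=(p_i^{-1}-1)d_i^t$ if user $i$ is active, and $\epsilon_i^{t+1}=\epsilon_i^t-d_i^t$ otherwise. Equivalently,

$$\epsilon_i^{t+1}=(1-p_i)\epsilon_i^t+(\xi_i^t-p_i)a_i^t,\qquad a_i^t:=d_i^t/p_i-\epsilon_i^t,\qquad\epsilon_i^0=0.$$

Unroll this recursion. The contributions of different rounds are martingale differences, so (1) gives

$$\mathbb E\Big\|\sum_{i\in I}\epsilon_i^t\Big\|^2\le\nu\sum_{i\in I}\sum_{t'<t}(1-p_i)^{2(t-1-t')}p_i(1-p_i)\mathbb E\|a_i^{t'}\|^2=\nu\sum_{i\in I}\mathbb E\|\epsilon_i^t\|^2.$$

For one user, Young's inequality with parameter $p_i/2$ gives

$$\mathbb E\|\epsilon_i^{t+1}\|^2=(1-p_i)\mathbb E\|\epsilon_i^t-d_i^t\|^2+\frac{(1-p_i)^2}{p_i}\mathbb E\|d_i^t\|^2\le\Big(1-\frac{p_i}2\Big)\mathbb E\|\epsilon_i^t\|^2+\frac3{p_i}\mathbb E\|d_i^t\|^2.$$

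Unroll this inequality and sum over the multiples of $T$. For fixed $k$, the exponents $(k'-k)T-1-s$ with $k'>k$ and $0\le s<T$ are distinct nonnegative integers. The coefficient of $\mathbb E\|H_i^k\|^2$ is therefore at most

$$\frac3{p_iT^2}\sum_{l\ge0}(1-p_i/2)^l=\frac6{p_i^2T^2}.\qquad\square$$

### A.2 The descent property of one stage

Define

$$P_j:=f+r^j+\langle\bar v^j-\nabla f(\bar x^j),\cdot\rangle,\qquad\mathrm{gap}_j:=P_j(\bar x^j)-\inf P_j.$$

Thus the gradient error inherited from earlier stages is treated as a fixed linear term. Within stage $j$, put

$$e_k:=(v_k-\nabla f(x_k))-(v_0-\nabla f(x_0)),\qquad\Phi_k:=P_j+\langle e_k,\cdot\rangle+\mu\|\cdot-x_k\|^2,$$

and $\delta_k:=\Phi_k(x_k)-\min\Phi_k$. The function $\Phi_k$ is the objective of the $k$-th call to Solve. If Step 3 selects $k$, then $P_{j+1}=\Phi_k$ and $\mathrm{gap}_{j+1}=\delta_k$.

**Lemma A.4.** *We have $\sum_k\mathbb E\delta_k\le4\,\mathrm{gap}_j$ and $\sum_k\mathbb E\|e_k\|^2\le4\mu\,\mathrm{gap}_j$. Also, $\mathbb EP_j(x_k)-\inf P_j\le2\,\mathrm{gap}_j$ for every $k$.*

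*Proof.* Let $x_k^*$ minimize $\Phi_k$. By (6) and Lemma A.2,

$$\mathbb E[D(x_k,x_k^*)+D(x_{k+1},x_k^*)]\le\tfrac32\mathbb E\delta_k.$$

Splitting differences at $x_k^*$ and using Lemma A.1, we get, for any weights as in that lemma,

$$\frac1n\sum_ic_i\mathbb E\|H_i^k\|^2\le18L\bar c\,\mathbb E\delta_k,\qquad\mathbb E\|x_{k+1}-x_k\|^2\le\frac6\mu\mathbb E\delta_k.\tag{10}$$

Since $e_k=\frac1n\sum_i\epsilon_i^{kT}$, Lemma A.3 and (10) with $c_i=p_i^{-2}$ bound $\sum_k\mathbb E\|e_k\|^2$ by $\frac{108\nu L\tau^2}{nT^2}\sum_k\mathbb E\delta_k$. By the choice of $T$,

$$\sum_k\mathbb E\|e_k\|^2\le\mu\sum_k\mathbb E\delta_k.\tag{11}$$

Lemma A.2 also gives $\mathbb E[\Phi_k(x_{k+1})-\Phi_k(x_k)]\le-\frac12\mathbb E\delta_k$. Since $\langle e,z\rangle+\mu\|z\|^2\ge-\|e\|^2/(4\mu)$,

$$\mathbb EP_j(x_{k+1})\le\mathbb EP_j(x_k)-\tfrac12\mathbb E\delta_k+\tfrac1{4\mu}\mathbb E\|e_k\|^2.\tag{12}$$

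Summing (12) and using (11) proves the first claim. The second follows from (11). Partial sums of (12), together with the second claim, give the third. $\square$

### A.3 The proof of Theorem 3.1

Write $\|X\|_2:=(\mathbb E\|X\|^2)^{1/2}$, $\Delta_j:=\mathbb E\,\mathrm{gap}_j$, $E_j:=\bar v^j-\nabla f(\bar x^j)$, and $\sigma^2:=4\rho\Delta/K$. We have $P_0=F$ and $E_0=0$.

Lemma A.4 gives $\Delta_{j+1}\le4\Delta_j/K_j$ and $\|E_{j+1}-E_j\|_2^2\le4\mu_j\Delta_j/K_j$. By induction,

$$\mu_j\Delta_{j+1}\le4^{-j}\sigma^2,\qquad\|E_{j+1}-E_j\|_2\le2^{-j}\sigma.$$

In particular, $\|E_{J+1}\|_2\le2\sigma$.

The output $\bar x^{J+2}:=\tilde x$ is an exact proximal gradient step on $P_{J+1}$ with stepsize $1/L$. It decreases $P_{J+1}$ by at least $\frac L2\|\tilde x-\bar x^{J+1}\|^2$, and $\partial P_{J+1}(\tilde x)$ contains a vector $\hat s$ with $\|\hat s\|\le2L\|\tilde x-\bar x^{J+1}\|$. Since $L\le4\mu_J$,

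$$\|\hat s\|_2\le\sqrt{8L\Delta_{J+1}}\le6\sigma.$$

For $0\le j\le J$, the function $P_{j+1}$ is $\mu_j$-strongly convex. Its expected gap is $\Delta_{j+1}$ at $\bar x^{j+1}$ and at most $2\Delta_{j+1}$ at $\bar x^{j+2}$. The latter follows from Lemma A.4 for $j<J$ and from the descent of the final step for $j=J$. Comparing both points with the minimizer gives

$$\mu_j\|\bar x^{j+2}-\bar x^{j+1}\|_2\le(\sqrt2+2)\sqrt{\mu_j\Delta_{j+1}}\le3.5\cdot2^{-j}\sigma.$$

Finally, $\partial P_{J+1}(\tilde x)=\partial F(\tilde x)+E_{J+1}+Y$, where

$$Y:=2\sum_{l=0}^J\mu_l(\tilde x-\bar x^{l+1})=2\sum_{j=0}^J\Big(\sum_{l\le j}\mu_l\Big)(\bar x^{j+2}-\bar x^{j+1}).$$

As $\sum_{l\le j}\mu_l\le\frac43\mu_j$, we have $\|Y\|_2\le19\sigma$. Therefore

$$\mathbb E\,\mathrm{dist}(0,\partial F(\tilde x))^2\le(27\sigma)^2\le3000\rho\Delta/K.$$

Stage $j$ takes $9K_jT$ rounds, with $T\le19\chi2^{-j}\sqrt{L/\rho}$. Summing over $j$ gives the round count. $\square$

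## B The Analysis of the Lookahead Variant: Proof of Theorem 4.1

For $m=1$, the result follows from Theorem 3.1 and (3). Let $m\ge2$, so that $m\le n\rho/L\le n\mu/L$.

Property (5) holds for $\tau=5\tau_\star$, because $\frac1m\sum_{i\le m}p_i^{-1}\le2\tau_\star$. Hence Lemma A.2 and (10) remain valid. It suffices to prove (11). The rest of Section A then applies unchanged, and (3) gives $\chi\sqrt{\rho L}\le10\Lambda$.

Write $e_k=e_k'+e_k''$, where the two parts come from the users $i\le m$ and $i>m$. For $i>m$ we have $p_i^{-1}\le\tau_\star$. Lemma A.3 and (10) with unit weights give

$$\sum_k\mathbb E\|e_k''\|^2\le\frac{216L\tau_\star^2}{nT^2}\sum_k\mathbb E\delta_k.\tag{13}$$

The gradient differences in (4) telescope to $\nabla f_i(x_k)-\nabla f_i(x_0)$, so

$$e_k'=\frac1n\sum_{l\ge0:\,s_l<k}\ \sum_{i\le m}\Big(\frac{\xi_i^{k,l}}{q_{i,l}}-1\Big)\big(\nabla f_i(y_k^l)-\nabla f_i(y_k^{l+1})\big).$$

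For fixed $k$, the windows are disjoint and ordered in time. Each level has mean zero given the history before its window, so different levels are orthogonal.

Within one window, the indicators are nonpositively correlated. Indeed, two users $i\ne i'$ are both absent with probability

$$\big(1-p_i-p_{i'}+\mathbb P(i,i'\in\mathcal S)\big)^{N_l}\le(1-q_{i,l})(1-q_{i',l}).$$

Thus the analogue of (1) holds for them with constant $2$. Moreover, $p_i\ge\sqrt{i/m}/\tau_\star$ gives

$$\sum_{i\le m}\frac{1-q_{i,l}}{q_{i,l}}\le\sum_{i\le m}\frac1{e^{p_iN_l}-1}\le\int_0^\infty\frac{du}{\exp(N_l\sqrt{u/m}/\tau_\star)-1}=\frac{\pi^2m\tau_\star^2}{3N_l^2}.$$

Using $N_l\ge2^{l-2}T$ and smoothness, we obtain

$$\mathbb E\|e_k'\|^2\le\frac{128mL^2\tau_\star^2}{n^2T^2}\sum_{l\ge0}4^{-l}\mathbb E\|y_k^l-y_k^{l+1}\|^2.\tag{14}$$

It remains to sum over levels without losing a logarithm. Extend the path by $x_k:=x_{K_j}$ for $k>K_j$. For $l\ge1$, put $A_l:=s_l^{-2}\sum_{k\in\mathbb Z}\|x_k-x_{k-s_l}\|^2$. The parallelogram identity for $x_k-x_{k-s_l}$ and $x_{k-s_l}-x_{k-2s_l}$ gives

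$$4^{-l}\sum_{k\in\mathbb Z}\|x_k-y_k^l\|^2=A_l-A_{l+1}.$$

These terms telescope in $l$. Since $y_k^0=x_k$ and $\|y_k^l-y_k^{l+1}\|^2\le2\|x_k-y_k^l\|^2+2\|x_k-y_k^{l+1}\|^2$,

$$\sum_k\sum_{l\ge0}4^{-l}\|y_k^l-y_k^{l+1}\|^2\le10A_1=10\sum_k\|x_{k+1}-x_k\|^2.$$

Combining this with (10), (14), and $m\le n\mu/L$ gives

$$\sum_k\mathbb E\|e_k'\|^2\le\frac{7680L\tau_\star^2}{nT^2}\sum_k\mathbb E\delta_k.$$

Finally, $T^2\ge16200L\tau_\star^2/(n\mu)$ and $2(7680+216)\le16200$. Together with (13), this proves (11). $\square$

## C The Analysis of the Lower Bound

Auxiliary notation in this section is independent of Sections A and B.

### C.1 Reduction to revealed coordinates

Let $\varphi_1,\dots,\varphi_n:\mathbb R^D\to\mathbb R$ have mean $\varphi$, and let $\zeta>0$. For $A\subseteq[D]$, let $P_A$ be the coordinate projection and put

$$O_A:=\{y:|y_a|<\zeta\text{ for all }a\notin A\}.$$

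Call $A$ *closed for user $i$* if $\varphi_i=\varphi_i\circ P_A$ on $O_A$. Consider three conditions.

- **(H1)** Each $\varphi_i$ has a bounded gradient and is $L/2$-smooth and $\rho_i$-weakly convex, where $0\le\rho_i\le L/4$ and $\bar\rho:=\frac1n\sum_i\rho_i\le\rho/2$. Also, $\langle\nabla\varphi(y),y\rangle$ is bounded below.
- **(H2)** There are sets $\emptyset=A_{-1}\subseteq A_0\subseteq\dots\subseteq A_{\mathcal T}$ and, for $i\in\mathcal S_t$, sets $A_{t-1}\subseteq A_{t,i}\subseteq A_t$. They depend only on the schedule, and $A_{t,i}$ is closed for $i$.
- **(H3)** For some $\gamma>0$, with probability at least $1/2$ we have $\|\nabla\varphi\|\ge\gamma$ on $O_{A_{\mathcal T}}$. Also, $(\varphi(0)-\inf\varphi)/\gamma^2\le\Delta/(15\varepsilon)^2$.

**Lemma C.1.** *If (H1)–(H3) hold, then the conclusion of Theorem 5.1 holds.*

*Proof.* Replace $\varphi_i$ by $s^2\varphi_i(\cdot/s)$ and $\zeta$ by $s\zeta$, with $s=15\varepsilon/\gamma$. We may then assume that $\gamma=15\varepsilon$ and $\varphi(0)-\inf\varphi\le\Delta$.

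*The instance.* Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns. Put $\varsigma(x):=(1+\|x\|^2/R^2)^{1/2}$ and $\Pi(x):=x/\varsigma(x)$, and define

$$f_i(x):=\varphi_i(U^\top\Pi(x))+\tfrac12\big(\rho_i-\bar\rho+3\varepsilon/R\big)\|x\|^2.$$

The shifts $\rho_i-\bar\rho$ average to zero and equalize the negative curvature across users. Define $f_i^A$ in the same way from $\varphi_i\circ P_A$.

The Jacobian of $\Pi$ is $\varsigma^{-1}I-\varsigma^{-3}xx^\top/R^2$. Its eigenvalues are $\varsigma^{-1}$ and $\varsigma^{-3}$, and it is $O(1/R)$-Lipschitz uniformly in $d$. Since $\nabla\varphi_i$ is bounded, $f_i$ and $f_i^A$ are $(3L/4+O(1/R))$-smooth and $(\bar\rho+O(1/R))$-weakly convex. For large $R$, independent of $d$, they are therefore $L$-smooth and $\rho$-weakly convex. Also, $f(0)-\inf f\le\Delta$.

*Large gradients.* Let $y=U^\top\Pi(x)$. If $\|x\|\ge R$ and $R$ is large, then (H1) gives

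$$\langle\nabla f(x),x\rangle=\varsigma^{-2}\langle\nabla\varphi(y),y\rangle+3\varepsilon\|x\|^2/R\ge2\varepsilon\|x\|.$$

If $\|x\|\le R$ and $\|\nabla\varphi(y)\|\ge15\varepsilon$, then $\|\nabla f(x)\|\ge2^{-3/2}\cdot15\varepsilon-3\varepsilon$. In both cases $\|\nabla f(x)\|\ge2\varepsilon$.

*Simulation.* Fix the schedule and the seeds. Simulate the algorithm, answering user $i$ in round $t$ with the oracle of $f_i^{A_{t,i}}$. Each of its query points and proximal answers depends only on the columns of $U$ indexed by $A=A_{t,i}$. The output depends only on those indexed by $A=A_{\mathcal T}$.

Given these columns, any other column $U_a$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Since $\|\Pi\|\le R$, each such point $x$ satisfies

$$\mathbb P\big(|\langle U_a,\Pi(x)\rangle|\ge\zeta\big)\le\frac{R^2}{\zeta^2(d-D)}.$$

There are at most $2nM(\mathcal T+1)+1$ such points. For large $d$, with probability at least $7/8$, each has $U^\top\Pi(x)\in O_A$ for its own set $A$.

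On this event, $f_i$ and $f_i^A$ agree near every query point and proximal answer, because $O_A$ is open. Values and gradients therefore agree. Proximal answers agree too, since for $\eta<1/\rho$ the proximal point is the unique solution of $z+\eta\nabla f_i(z)=x$. By induction, the true run equals the simulated run.

Hence $\|\nabla f(\tilde x)\|\ge2\varepsilon$ with probability at least $3/8$, and $\mathbb E\|\nabla f(\tilde x)\|^2\ge\frac32\varepsilon^2$. The same inequality holds for some fixed $U$. $\square$

Both constructions below use the same scalar function. Let $w$ equal $1$ on $(-\infty,-\frac14]\cup[\frac14,1]$, equal $0$ on $[-\frac18,\frac18]\cup[2,\infty)$, and interpolate linearly in between. Put $W(s):=-\int_0^sw$. Then $W$ is $8$-smooth, $W\ge-2$, and $sW'(s)\ge-2$.

### C.2 A chain for the terms $\sqrt{\rho L}$ and $\Lambda_1$

For an integer $N\ge1$, put $\zeta:=1/(100N)$ and $H(s):=\int_0^s\min\{(t-2\zeta)_+,1/N\}\,dt$. With $y_0:=1$, define

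$$C(y):=\sum_{j=1}^DH(y_{j-1}-y_j)+N^{-2}\sum_{j=1}^DW(y_j).$$

**Lemma C.2.** *If $y_D<1/4$, then $\|\nabla C(y)\|\ge N^{-3/2}/40$.*

*Proof.* Put $u_j:=H'(y_{j-1}-y_j)\in[0,1/N]$ and $u_{D+1}:=0$. Then

$$u_{j+1}=u_j+N^{-2}w(y_j)+\partial_jC(y).$$

Let $j_0<D$ be the last index with $y_{j_0}\ge1$. Put $j_2:=\min\{D,j_0+4N\}$ and $I:=\{j_0+1,\dots,j_2\}$. If the claim fails, then $\sum_{j\in I}|\partial_jC|\le1/(20N)$. Summing the recursion gives two facts:

1. $u_{j'}\ge u_j-1/(20N)$ whenever $j_0<j\le j'\le j_2+1$.
2. $\sum_{j\in I}w(y_j)\le1.05N$. Since $y_j<1$ on $I$, at most $1.05N$ indices in $I$ have $|y_j|\ge1/4$.

Either $j_2=D$ or $|I|=4N$. In both cases there is a first $j_1\in I$ with $y_{j_1}<1/4$, and $j_1-j_0\le2.05N$. Some step between $j_0$ and $j_1$ therefore drops by at least $0.36/N$, and there $u_j\ge0.34/N$. By the first fact, $u_{j'}>1/(4N)$ for $j_1\le j'\le j_2+1$.

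As $u_{D+1}=0$, this forces $j_2<D$ and $|I|=4N$. Between $j_1$ and $j_2$, each step drops by more than $1/(4N)$. So at most $2N$ indices in $I$ have $|y_j|<1/4$. With the second fact, $4N\le3.05N$, a contradiction. $\square$

Take $(k,\bar p)=(\lfloor n/2\rfloor,1)$ or $(k,\bar p)=(1,p_1)$. Set

$$\lambda:=\frac{kL}{32n},\qquad N:=\Big\lceil\sqrt{\frac{kL}{n\rho}}\Big\rceil,\qquad D:=\lfloor5+4\mathcal T\bar p\rfloor.$$

Call $H(y_{j-1}-y_j)$ *link $j$*. Users $i\le k$ hold the odd links with weight $\lambda n/k$. The other users hold the even links with weight $\lambda n/(n-k)$. Every user also holds $\lambda N^{-2}\sum_jW(y_j)$. This defines functions $\varphi_i$ with mean $\lambda C$.

*Condition (H1).* Links of one parity are convex and involve disjoint coordinates, so their sum is $2$-smooth. We may take $\rho_i=8\lambda/N^2\le\rho/4$, and the smoothness constant is at most $L/16+\rho/4$. The gradients are bounded. Since $sH'(s)\ge0$, we have $\langle\nabla C(y),y\rangle\ge-1-2D$.

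*Condition (H2).* The set $[j]$ is closed for each user not holding link $j+1$. Given $A_{t-1}=[j]$, assign $[j+1]$ to the active holders of that link and $[j]$ to the other active users. Let $A_t$ be the union of these sets with $A_{t-1}$.

*Condition (H3).* Each round adds at most one coordinate. When $k=1$, only user $1$ adds odd coordinates. For both choices of $(k,\bar p)$, we get $\mathbb E|A_{\mathcal T}|\le2(1+\mathcal T\bar p)$. By Markov's inequality, $D\notin A_{\mathcal T}$ with probability at least $1/2$.

Lemma C.2 allows $\gamma=\lambda N^{-3/2}/40$, and the gap is at most $\lambda(N+2D)/N^2$. Hence

$$\frac{\varphi(0)-\inf\varphi}{\gamma^2}\le\frac{1600N(N+2D)}\lambda=O\left(\frac1{\min\{\rho,L/n\}}+\frac{\mathcal T\bar p}{\min\{kL/n,\sqrt{\rho Lk/n}\}}\right).\tag{15}$$

The last fraction is $O(\mathcal T/\sqrt{\rho L})$ for the first choice of $(k,\bar p)$, and equals $\mathcal T/\Lambda_1$ for the second.

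### C.3 A block chain for the terms $\Lambda_k$ with $2\le k\le2n\rho/L$

Fix two smooth nondecreasing functions. The function $\psi$ is $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. The function $\beta$ is odd, equals $s$ on $[-1,1]$, and equals $2$ on $[3,\infty)$.

Use $B:=\lfloor4+8\mathcal Tp_k\rfloor$ blocks of $k$ coordinates $y_{j,i}$, and set $\zeta:=1/8$. Define the gates $\Gamma_0:=1$ and $\Gamma_j(y):=\psi\big(\frac1k\sum_{i\le k}\psi(y_{j,i})\big)$. Put

$$Q(y):=\sum_{j=1}^B\sum_{i=1}^k\Big[W(y_{j,i})-\Gamma_{j-1}(y)\big(2+\beta(y_{j,i})\big)\Big],$$

$$Z_i(y):=-\sqrt k\sum_{j=1}^B\Gamma_{j-1}(y)\,\beta\big(y_{j,i}/\sqrt k\big)\quad(i\le k),\qquad Z_i:=0\quad(i>k).$$

With a small absolute constant $c_0>0$, let

$$\varphi_i:=\lambda\Big(Q-\sum_{l\le k}Z_l+nZ_i\Big),\qquad\lambda:=c_0L\sqrt k/n.$$

The mean of these functions is $\lambda Q$.

*Condition (H1).* The value, gradient, and Hessian of each factor have the following sizes, with absolute constants.

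| Factor | Value | Gradient | Hessian |
|---|---|---|---|
| $\Gamma_j$ | $O(1)$ | $O(k^{-1/2})$ | $O(k^{-1})$ |
| $\sum_i(2+\beta(y_{j,i}))$ | $O(k)$ | $O(k^{1/2})$ | $O(1)$ |
| $\sqrt k\,\beta(y_{j,i}/\sqrt k)$ | $O(k^{1/2})$ | $O(1)$ | $O(k^{-1/2})$ |

The $j$-th summand involves only blocks $j-1$ and $j$. Splitting by the parity of $j$ and using the product rule shows that $Q$ is $O(1)$-smooth and $Z_i$ is $O(k^{-1/2})$-smooth.

Thus $\varphi_i$ is $\rho_i$-smooth, and hence $\rho_i$-weakly convex, with $\rho_i=C_0c_0L(k/n+\mathbf 1\{i\le k\})$ for an absolute constant $C_0$. Then $\bar\rho=2C_0c_0Lk/n\le4C_0c_0\rho$, so $c_0=1/(8C_0)$ gives the required curvature bounds.

All gradients are bounded. Each partial derivative of $Q$ is nonpositive and vanishes when its coordinate is at least $3$. Hence $\langle\nabla Q(y),y\rangle$ is bounded below.

*Condition (H2).* For $I\subseteq[k]$, let $A(j,I)$ consist of blocks $1,\dots,j-1$ and the coordinates $(j,i)$ with $i\in I$. For $j>B$, it consists of all coordinates.

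This set is closed for user $i$ if $|I|\le k/2$ and either $i\in I$ or $i>k$. To see this, note that on $O_{A(j,I)}$ all gates $\Gamma_{j'}$ with $j'\ge j$ vanish, and $W$ vanishes on the coordinates outside $A(j,I)$. So the blocks after $j$ do not appear in $\varphi_i$. For $l\in[k]\setminus I$, the coordinate $y_{j,l}$ appears as $-\Gamma_{j-1}y_{j,l}$ in $Q$ and as $+\Gamma_{j-1}y_{j,l}$ in $-Z_l$. These terms cancel.

Start from $A_{-1}=A(1,\emptyset)$. Given $A_{t-1}=A(j,I)$, let $I':=I\cup(\mathcal S_t\cap[k])$.

- If $|I'|\le k/2$, set $A_{t,i}=A_t:=A(j,I')$.
- Otherwise *jump*: set $A_{t,i}:=A(j+1,\{i\}\cap[k])$ and $A_t:=A(j+2,\emptyset)$.

These sets satisfy (H2), because $k\ge2$.

*Condition (H3).* Round $0$ causes one jump. Each later jump requires more than $k/2$ new activations of users in $[k]$. The expected total number of such activations is at most $\mathcal Tkp_k$. With probability at least $1/2$, there are therefore at most $4\mathcal Tp_k$ later jumps. Then $A_{\mathcal T}=A(j,I)$ with $j<B$, and $\Gamma_B=0$ on $O_{A_{\mathcal T}}$.

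At such a point $y$, let $j'$ be the first index with $\Gamma_{j'}(y)<1$. Then $\Gamma_{j'-1}(y)=1$, and more than $k/4$ coordinates of block $j'$ are below $3/4$. For each of them,

$$-\partial_{j',i}Q(y)\ge w(y_{j',i})+\beta'(y_{j',i})\ge1.$$

So we may take $\gamma=\lambda\sqrt k/2$. Since $Q(0)\le0$ and $Q\ge-6Bk$,

$$\frac{\varphi(0)-\inf\varphi}{\gamma^2}\le\frac{24B}\lambda=O\Big(\frac nL+\frac{\mathcal T}{\Lambda_k}\Big).\tag{16}$$

### C.4 The proof of Theorem 5.1

For $k\ge\lceil n\rho/L\rceil$, we have $\Lambda_k=\sqrt{\rho L/n}/p_k$, which is nonincreasing in $k$. So $\max_k\Lambda_k$ is attained at $k=1$ or at some $k\in[n]$ with $2\le k\le2n\rho/L$.

One of $\sqrt{\rho L}$ and this maximum is at least $\Lambda/2$. Use the corresponding construction from Section C.2 or C.3. By (15) or (16) and the hypotheses of the theorem,

$$\frac{\varphi(0)-\inf\varphi}{\gamma^2}=O\Big(\frac1{\min\{\rho,L/n\}}+\frac{\mathcal T}\Lambda\Big)=O\Big(\frac{c\Delta}{\varepsilon^2}\Big).$$

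For a sufficiently small absolute constant $c$, this is at most $\Delta/(15\varepsilon)^2$. Conditions (H1)–(H3) then hold, and Lemma C.1 completes the proof. $\square$
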